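\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\Kb}{\bar{K}}

\title{Critical Patience in Repeated Matching Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How patient must hospitals be before repetition changes whom they hire? I study Liu's large repeated matching market, with additive uniform match qualities and hospital classes of non-vanishing size. For every class that is oversubscribed by top students, I find the exact critical discount factor. Below it, with probability tending to one, a given hospital hires precisely its static stable partners, whatever the self-enforcing process and the past history. Above it, the clearing house can choose which of the remaining top students the class hires, by any criterion independent of match qualities. In a one-to-one market with one class on each side and excess students, the critical discount factor is the unemployment rate. At every fixed discount factor, there are markets without elite hospitals in which every class is untouchable.
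\end{abstract}

\section{Introduction}

A clearing house for medical residents may wish to steer particular graduates, such as those who grew up in the countryside, away from urban programs. Static stability leaves no room for this: by the Rural Hospital Theorem (Roth, 1986), a hospital with vacancies receives the same students in all stable matchings.

Liu (2020, 2023) points out that hospitals return to the market every year, so that one which ignores today's recommendation can be given worse matches tomorrow. In large markets he finds two extremes. Elite hospitals, which form a top class of vanishing relative size, cannot be disciplined at any fixed discount factor. Every class of non-vanishing size can be disciplined when the discount factor is close enough to one.

This leaves open what happens to an ordinary hospital with an ordinary discount factor. One might guess that a little patience buys a little enforcement. A large market offers close substitutes for every student, so it should be cheap for other hospitals to take away a deviator's favorites. But the deviator has close substitutes too, and cheap punishments are mild. The question is whether punishments can be severe enough to enforce themselves.

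I answer this question in Liu's model with quality classes, when a hospital's value for a student is the sum of a common component and a uniform match quality, and no hospital class vanishes. I consider the \emph{oversubscribed} classes: those for which a non-vanishing share of top students is left after the class and all better classes have filled their seats. If each hospital has $q$ seats, let
\[
\delta_k=\lim\frac{2\,(\text{top students left after class }k)}{2\,(\text{top students left after class }k)+(q+1)\,(\text{seats in class }k)} .
\]
The critical discount factor of an oversubscribed class $k$ is $\delta^*_k=\min\{\delta_1,\dots,\delta_k\}$.

\paragraph{Below the Threshold.} Theorem \ref{thm:frozen} shows that if $\delta<\delta_k^*$, a hospital in class $k$ is untouchable in a strong sense. With probability tending to one, its hires are determined by current preferences alone and coincide with its static stable partners. The conclusion concerns the identity of the students, although the hospital is nearly indifferent among many of them.

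\paragraph{Above the Threshold.} Theorem \ref{thm:punish} shows that if $\delta>\delta_k^*$, there are self-enforcing punishments whose size does not vanish as the market grows. Theorem \ref{thm:assign} uses them to let the clearing house choose the students hired by the class, and thereby those left for rural hospitals. The share of the class whose hires can be changed jumps from zero to one at $\delta_k^*$.

The threshold rises to one as hospitals are divided into finer classes. So for every fixed discount factor there are markets with no elite hospitals in which every class is untouchable (Corollary \ref{cor:fine}). The finding that untouchable hospitals are rare depends on choosing the discount factor after the market structure.

\subsection{Related Literature}

First, this paper belongs to the literature on repeated matching and repeated cooperative games. The model, the solution concept, and the distinction between untouchable and other hospitals are due to Liu (2020, 2023). Ali and Liu (2020) study general coalitional deviations, and Liu, Wang and Zhang (2023) add wages and prove existence for patient firms. The main difference is that I fix the discount factor and locate the point at which history dependence begins to matter. My punishment, like Liu's, places a deviator's favorite students elsewhere. It must also keep every other hospital close to a best response. From repeated games I borrow the penal codes of Abreu (1988) and the recursive reasoning of Abreu, Pearce and Stacchetti (1990).

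Second, the paper relates to core convergence in random markets. Lee (2016) shows that stable payoffs are nearly unique, and Ashlagi, Kanoria and Leshno (2017) show that most agents in an unbalanced one-to-one market have a unique stable partner. For oversubscribed classes, Theorem \ref{thm:frozen} extends uniqueness of partners to repeated markets, and Theorem \ref{thm:assign} shows where the extension stops. Pittel and Rudov (2025) study approximate stability with an exogenous switching cost on both sides and logarithmic utilities. They find a transition in the expected number of approximately stable matchings. Here the switching cost is one-sided and endogenous, and what I need is the exact rate at which it moves a single hospital's payoff.

Third, the proofs use tools from the study of random graphs. Revealing preferences as deferred acceptance runs goes back to Wilson (1972). Approximating a sparse random graph by a tree is the objective method of Aldous and Steele (2004). For exact stability with short lists, Aguiar and Hong (2026) squeeze stable matchings between two extreme recursions on a Poisson tree, recovering a formula of Arnosti (2015). I use a squeeze of the same kind. With approximate stability the two recursions do not meet, and the main step is a sharp bound on the gap between them.

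\section{Example}\label{sec:example}

This section gives an informal derivation of the threshold. None of the proofs rely on it.

There are $n$ hospitals with one seat each, and $\beta n$ students arrive every year, where $\beta=5/4$. Students rank hospitals uniformly at random. A hospital's \emph{loss} from a student, relative to an ideal one, is uniform on $[0,1]$. In a stable matching, expected losses are of order $1/n$. Suppose the threat of punishment makes every hospital willing to forgo a small gain $\eps$. How much can a hospital $f$ then be hurt?

\paragraph{Direct Punishment.} Suppose each rival can be made to hire any student whose loss to that rival is at most $a$. A student who ranks $i$ rivals above $f$ can then be kept from $f$, except with probability $(1-a)^i$. About $\beta$ students put $f$ in each position, so about $\beta/a$ students cannot be kept from $f$. The best of them has expected loss about $a/\beta$. With $a=\eps$, hospital $f$ loses $4\eps/5$.

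\paragraph{Indirect Punishment.} A rival compares its assigned student with the best one it could attract. If its own favorites are placed elsewhere, it accepts a worse student without being any more tempted to deviate. Doing this repeatedly gives $a=\eps+a/\beta$, so that $f$ loses
\[
\frac{a}{\beta}=\frac{\eps}{\beta-1}=4\eps .
\]
A permanent loss of $4\eps$ deters a one-time gain of $\eps$ when $4\delta>1-\delta$. This is $\delta>1/5$, and $1/5$ is the share of students who go unemployed. Direct punishment alone would require $\delta>5/9$.

\paragraph{Vertical Differentiation.} Now divide the same hospitals into four equal classes, on whose order all students agree. A hospital cannot be punished by worse classes, and it has fewer rivals in its own. The theorems give the following thresholds.
\[
\begin{array}{l|cccc}
\toprule
\text{class} & 1&2&3&4\\
\midrule
\text{students left before the class, over } n & 5/4&1&3/4&1/2\\
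\text{students left after the class, over } n & 1&3/4&1/2&1/4\\
\text{critical discount factor} & 4/5&3/4&2/3&1/2\\
\bottomrule
\end{array}
\]

\paragraph{Takeaway.} Both the cost and the severity of a punishment are proportional to $\eps$, so enforcement either sustains itself or unravels. To prove this, one must carry out the indirect punishment with limited seats. One must also show that no other combination of punishments and rewards does better, even when $\eps$ is of order $1/n$.

\section{Repeated Matching Market}

\subsection{Model}

The model is that of Liu (2020, Section 4), with an additive value function.

\paragraph{Players.} There are $n$ long-lived hospitals, each with $q$ seats and discount factor $\delta\in(0,1)$. They are divided into classes $\F^1_n,\dots,\F^K_n$, with $|\F^k_n|/n\to x_k>0$. In each period a new cohort of students arrives and stays for that period. Every student finds all hospitals acceptable, prefers classes with lower indices, and ranks the hospitals within each class uniformly at random.

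Students are divided into finitely many classes $\W^1_n,\W^2_n,\dots$. Hospital $f$ values $w\in\W^l_n$ at $C_l+\zeta_{fw}$, where the match quality $\zeta_{fw}$ is uniform on $[0,1]$. The constants satisfy $C_l>0$ and $C_l>C_{l+1}+1$. Values are additive across seats, and an empty seat is worth zero. All match qualities and within-class rankings are independent, within and across cohorts. A \emph{profile} is their realization for one cohort. Profiles with ties have probability zero and are excluded.

I call the members of $\W_n^1$ \emph{top students}, and assume $|\W^1_n|/(qn)\to\rho_0\in(0,\infty)$. Let
\[
\rho_k\equiv\rho_0-x_1-\dots-x_k .
\]
Class $k$ is \emph{oversubscribed} if $\rho_k>0$. I assume that class $1$ is oversubscribed, and write $\Kb$ for the last class that is. Rural hospitals can be thought of as the classes below $\Kb$.

\paragraph{Stage Game.} A matching $m$ assigns each student $w$ to at most one hospital $m(w)$, and each hospital $f$ a set $m(f)$ of at most $q$ students. Let $u_f(m)$ be the value of $m(f)$ to $f$. Student $w$ is \emph{available} to $f$ at $m$ if $f\succeq_w m(w)$. Hospital $f$ can deviate to any set of at most $q$ available students. These students leave their hospitals, any students that $f$ drops become unmatched, and nothing else changes.

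\paragraph{Matching Processes.} In each period the profile and a public randomization are drawn, a matching is recommended, and a deviation may follow. An \emph{ex ante history} lists past draws and realized matchings. An \emph{ex post history} adds the current draws. A \emph{matching process} $\mu$ is a measurable map from ex post histories $h$ to matchings, and $\mu(f|h)$ denotes the students it recommends for $f$. Continuation values are expected discounted sums of payoffs, multiplied by $1-\delta$. A \emph{deviation plan} for $f$ selects, at each $h$, at most $q$ students available to $f$ at $\mu(h)$.

\begin{definition}[Liu, 2020]
A matching process is \emph{self-enforcing} if no deviation plan raises its hospital's continuation value at any ex post history.\footnote{Liu also requires that no student prefer to be unmatched. This is automatic here.}
\end{definition}

I use two lemmas from Liu (2020). A process is self-enforcing if and only if no deviation at a single ex post history is profitable. And whenever a deviation changes the matching, the recommended and realized matchings identify the deviating hospital.

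A \emph{rule} maps profiles to matchings. Let $m^*$ be the rule that takes the hospital classes in order and runs student-proposing deferred acceptance (Gale and Shapley, 1962) between each class and the students still unmatched. Its outcome is stable, so repeating it is self-enforcing.

\subsection{Temptation}

It is convenient to work with losses. A seat's \emph{loss} is $C_1+1$ minus its value. A top student has loss $\ell_{fw}\equiv1-\zeta_{fw}$, which is uniform on $[0,1]$. Other students and empty seats have losses above one. Let $L_f(m)\equiv q(C_1+1)-u_f(m)$ be the total loss of $f$, and let $B_f(m)$ be the least total loss that $f$ can obtain from students available at $m$.

The \emph{temptation} of $f$ at $m$ is $L_f(m)-B_f(m)$. For a vector $\eps=(\eps_1,\dots,\eps_K)$, a matching is \emph{$\eps$-stable} if the temptation of each hospital in class $k$ is at most $\eps_k$, for every $k$. Stability is the case $\eps=0$.

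Fix $n$ and $\delta$. Consider the continuation values of a hospital in class $k$ over all self-enforcing processes and all ex ante histories. Let $\Delta_k$ be their supremum minus their infimum. By symmetry it does not depend on the hospital.

\begin{lemma}\label{lem:reduction}
Let $\eps_k\equiv\frac{\delta}{1-\delta}\Delta_k$ for each $k$. Every recommendation of a self-enforcing process is $\eps$-stable. Moreover, for $f\in\F_n^k$,
\[
\Delta_k\le\E\Big[\max_m B_f(m)-\min_m L_f(m)\Big],
\]
where $m$ ranges over the $\eps$-stable matchings of the realized profile.
\end{lemma}

The first term reflects the worst punishment and the second the best reward. All proofs are in the Appendix.

\section{Large Market Analysis}

For $k\le\Kb$, define
\[
\kappa_k\equiv\frac{(q+1)x_k}{2\rho_k},\qquad
\delta_k\equiv\frac1{1+\kappa_k},\qquad
\delta_k^*\equiv\min_{j\le k}\delta_j .
\]
The multiplier $\kappa_k$ generalizes the number $4$ in Section \ref{sec:example}. When $q=1$ we have $\delta_k=\rho_k/\rho_{k-1}$, the share of the top students reaching class $k$ whom it cannot hire. Throughout, $\delta$ is fixed and $n\to\infty$.

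\subsection{When Are Hospitals Untouchable?}

\begin{theorem}\label{thm:frozen}
Suppose $k\le\Kb$ and $\delta<\delta_k^*$, and let $f\in\F_n^k$.
\begin{enumerate}
\item There is a set of profiles, with probability tending to one, with the following property. If the current profile at $h$ is in this set, then $\mu(f|h)=m(f)$ for every self-enforcing process $\mu$ and every matching $m$ that is stable at that profile.
\item $\Delta_k=o(1/n)$.
\item For all large $n$, $|\mu(f|h)|=q$ for every self-enforcing $\mu$ and every ex post history $h$.
\end{enumerate}
\end{theorem}

Part 3 is the conclusion that Liu (2020, Theorem 3) obtains for elite hospitals. Part 1 says that almost all hospitals in the class cannot even be asked to exchange one student for another.

The key is that a tolerated temptation $\eps_k$ moves payoffs by at most $\kappa_k\eps_k+o(\eps_k+1/n)$. To see where $\kappa_k$ comes from, run student-proposing deferred acceptance, but let each hospital hold every applicant within $\eps_k$ of its $q$-th best. Any student who ever applies to $f$ is available to $f$ in every $\eps$-stable matching. A hospital with $\lambda$ applicants holds about $q+\lambda\eps_k$ of them. So applications continue until the extra $\lambda\eps_k$ places absorb the surplus of $q\rho_k/x_k$ students per hospital. The best $q$ of $\lambda$ applicants have total loss about $q(q+1)/(2\lambda)=\kappa_k\eps_k$.

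This argument only gives $\eps_k=O(1/n)$, which could still allow many hospitals to be reassigned. At that scale rewards matter as much as punishments, and a second argument shows that their combined effect obeys the same bound $\kappa_k$. The stronger conclusion is also what makes the induction over classes work: once better classes have fixed hires, they cannot be used to punish class $k$.

\begin{corollary}\label{cor:fine}
Suppose $\rho_0>1$ and $x_k=1/K$ for all $k$. The conclusions of Theorem \ref{thm:frozen} hold for every class if
\[
\delta<\frac{2K(\rho_0-1)}{2K(\rho_0-1)+q+1}.
\]
In particular, for each $\delta<1$ they hold for every class when the fixed number $K$ is large enough.
\end{corollary}

The right side is $\delta_K$, the smallest of the $\delta_k$. No class vanishes, so these markets have no elite hospitals.

\subsection{What Can Be Enforced Above the Threshold?}

We have $\delta>\delta_k^*$ exactly when $\delta>\delta_j$ for some $j\le k$. Given such a $j$, let $\G_n\equiv\F_n^j\cup\dots\cup\F_n^{\Kb}$.

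\begin{theorem}\label{thm:punish}
Suppose $j\le\Kb$ and $\delta>\delta_j$. There is $\bar\eps>0$ such that the following hold for all large $n$.
\begin{enumerate}
\item For every $f\in\G_n$, some self-enforcing process gives $f$ a value of at most $\E[u_f(m^*)]-\bar\eps$.
\item Let $m^0$ be a rule under which every hospital in $\G_n$ has expected loss at most $\bar\eps$. Suppose that at every profile, temptations are at most $\bar\eps$ in $\G_n$ and zero outside $\G_n$. Then some self-enforcing process follows $m^0$ in every period on path.
\end{enumerate}
\end{theorem}

The process punishes the most recent deviator until another hospital deviates. A deviator in class $j$ is punished indirectly, as in Section \ref{sec:example}. Only a few rivals bear a noticeable cost in any period, and their identities change with the cohort, so the expected cost to each rival vanishes. A deviator in a lower class is easier to punish, since class $j$ can simply hire its favorite students. This is why $\delta_k^*$ is a minimum.

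The constant $\bar\eps$ may be small. But in a large market, any positive constant gives the clearing house a great deal of freedom.

\begin{theorem}\label{thm:assign}
Suppose $j\le\Kb$ and $\delta>\delta_j$. Let $P_n$ be the set of top students whom $m^*$ does not assign to classes better than $j$. Let $S^j,\dots,S^{\Kb}$ be disjoint subsets of $P_n$ with $|S^k|=q|\F_n^k|$. They may depend on everything in the profile except the match qualities of hospitals in $\G_n$. For large $n$ there is a self-enforcing process such that in each period on path, with probability tending to one:
\begin{enumerate}
\item class $k$ hires exactly the students in $S^k$, for $j\le k\le\Kb$;
\item every hire by a hospital in $\G_n$ has loss at most $2/\log n$; and
\item no hospital in $\G_n$ hires any student that $m^*$ would give it.
\end{enumerate}
\end{theorem}

For instance, if $\delta>\delta_1$, the clearing house can name in advance any group of top students no larger than the surplus, and leave all of them for rural hospitals. The cost to the oversubscribed hospitals vanishes.

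\section{Conclusion}

In oversubscribed classes, the effect of repetition on hiring appears abruptly. Below the critical discount factor, static stability predicts the hires of almost every hospital. Above it, all of those hires can be changed. The threshold depends only on the quota and on ratios of surplus students to seats. Tight markets and coarse hierarchies favor dynamic enforcement, while slack markets and fine hierarchies work against it.

Several questions remain. I do not treat the case $\delta=\delta_k^*$ or classes that run short of top students, and the upper bound uses the additive uniform specification. For reducing a hospital's capacity, as opposed to changing its hires, Theorem \ref{thm:frozen} shows that $\delta\ge\delta_k^*$ is necessary. I do not determine the least discount factor that is sufficient.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
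\item Abreu, D. (1988). On the theory of infinitely repeated games with discounting. \emph{Econometrica} 56, 383--396.
\item Abreu, D., D. Pearce and E. Stacchetti (1990). Toward a theory of discounted repeated games with imperfect monitoring. \emph{Econometrica} 58, 1041--1063.
\item Aguiar, V. H. and D. Hong (2026). The attention cost of stable matching. arXiv:2609.09693.
\item Aldous, D. and J. M. Steele (2004). The objective method: probabilistic combinatorial optimization and local weak convergence. In \emph{Probability on Discrete Structures}, Springer, 1--72.
\item Ali, S. N. and C. Liu (2020). Coalitions in repeated games. Working paper.
\item Arnosti, N. (2015). Short lists in centralized clearinghouses. \emph{ACM Conference on Economics and Computation}.
\item Ashlagi, I., Y. Kanoria and J. D. Leshno (2017). Unbalanced random matching markets: the stark effect of competition. \emph{Journal of Political Economy} 125, 69--98.
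\item Erd\H{o}s, P. and A. R\'enyi (1964). On random matrices. \emph{Publications of the Mathematical Institute of the Hungarian Academy of Sciences} 8, 455--461.
\item Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Annals of Probability} 3, 100--118.
\item Gale, D. and L. S. Shapley (1962). College admissions and the stability of marriage. \emph{American Mathematical Monthly} 69, 9--15.
\item Lee, S. (2016). Incentive compatibility of large centralized matching markets. \emph{Review of Economic Studies} 84, 444--463.
\item Liu, C. (2020). Stability in repeated matching markets. arXiv:2007.03794.
\item Liu, C. (2023). Stability in repeated matching markets. \emph{Theoretical Economics} 18, 1711--1757.
\item Liu, C., Z. Wang and H. Zhang (2023). Self-enforced job matching. arXiv:2308.13899.
\item Pittel, B. and K. Rudov (2025). Stable matchings with switching costs. arXiv:2507.14362.
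\item Roth, A. E. (1986). On the allocation of residents to rural hospitals: a general property of two-sided matching markets. \emph{Econometrica} 54, 425--427.
\item Wilson, L. B. (1972). An analysis of the stable marriage assignment algorithm. \emph{BIT} 12, 569--575.
\end{list}
}

\appendix
\section{Appendix}

``With high probability'' means with probability tending to one as $n\to\infty$. I write $\Gamma_i$ for a sum of $i$ independent exponential variables with mean one. The $i$-th point of a Poisson process of intensity $\lambda$ on $[0,\infty)$ is distributed as $\Gamma_i/\lambda$.

\subsection{Proof of Lemma \ref{lem:reduction}}

Let $\mu$ be self-enforcing. Suppose $f\in\F^k_n$ takes its best available students at $h$ and complies afterwards. It gains $1-\delta$ times its temptation and loses at most $\delta\Delta_k$. So $\mu(h)$ is $\eps$-stable.

It follows that when $f$ complies, its loss in each period is at least $\min_mL_f(m)$. When it uses the plan that always takes its best available students, its loss in each period is at most $\max_mB_f(m)$. This plan is not profitable, and each profile is independent of the past. So at every ex ante history, the expected average loss of $f$ under $\mu$ lies between $\E\min_mL_f(m)$ and $\E\max_mB_f(m)$. \qed

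\subsection{Proof of Theorem \ref{thm:frozen}}

\subsubsection{Submarkets}\label{sec:sub}

I first study one class in isolation. In a \emph{submarket}, $n$ denotes the number of hospitals in that class. There is a set $W$ of students with
\[
b_n\equiv|W|/n\to b=q\beta,\qquad\beta>1,\qquad\text{and I write}\quad\kappa\equiv\frac{q+1}{2(\beta-1)}=\frac{q(q+1)}{2(b-q)} .
\]
Each pair $(g,w)$ has independent uniform variables $\ell_{gw},y_{gw}\in[0,1]$, and $w$ prefers hospitals with smaller $y_{gw}$. There is also a non-random set $Z\subseteq W$ with $|Z|=o(n)$. It represents students who might be hired by a better class.

An \emph{assignment} is a matching of the submarket. Empty seats are counted as having loss $1$. A student counts as available to $g$ if she is assigned to $g$, or if she is outside $Z$ and prefers $g$ to her assignment. For large $n$, at least $q$ students outside $Z$ are unassigned. So $B_g$ is the sum of the $q$ smallest losses of available students.

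For a number $\eps\ge0$, an assignment is \emph{$\eps$-admissible} if no hospital can lower its loss by more than $\eps$ by moving one available student, not already its own, into one of its seats. Stable matchings are admissible. I repeatedly use the following consequence of the definition.
\begin{quote}
($*$) If $q$ students with losses at most $a$ are available to $g$ in an $\eps$-admissible assignment, then every seat of $g$ has loss at most $a+\eps$.
\end{quote}
Indeed, if a seat had a larger loss, one of those $q$ students would not be hired by $g$ and could be moved into that seat. Finally, let
\[
D_n(\eps)\equiv\E\big[\max B_f-\min L_f\big],
\]
with both extrema taken over $\eps$-admissible assignments. It is nondecreasing in $\eps$.

\subsubsection{A Payoff Guarantee}

\begin{lemma}\label{lem:guarantee}
For every $\eta\in(0,1)$ there are $s_0,c>0$ such that the following holds for all large $n$ and all $\eps\ge s_0/n$. The submarket can be coupled, symmetrically across hospitals, with independent Poisson processes $\Pi_g$ on $[0,\infty)$ of intensity $(1-\eta)(b-q)/\eps$, so that the next statement has probability at least $1-e^{-cn}$. For every $g$, each point of $\Pi_g\cap[0,1]$ is the loss of a student who is available to $g$ in every $\eps$-admissible assignment. Consequently,
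\begin{equation}\label{eq:guarantee}
\E[\max B_f]\le\frac{\kappa\eps}{1-\eta}+qe^{-cn}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{The algorithm.} Only students outside $Z$ take part. A student is \emph{free} if no hospital holds her, even if all have rejected her. A free student may apply to her favorite hospital among those she has not tried. A hospital holds the applicants whose loss is at most $\eps$ plus the $q$-th smallest loss among its applicants so far, and rejects the rest. If it has had fewer than $q$ applicants, it holds them all.

Fix an $\eps$-admissible assignment. By induction over the steps, every applicant to $g$ is available to $g$, and no student rejected by $g$ is assigned to $g$. The first claim holds because the applicant was rejected by every hospital she prefers. The second then follows from ($*$).

\emph{The order of applications.} Choose $\sigma>0$ so small that $b'\equiv b-q/(1-\sigma)-4\sigma$ satisfies $(1-\sigma)b'\ge(1-\eta)(b-q)$. Let $\tau\equiv b'/\eps$ and $s_0\equiv2b/\sigma^2$, so that $\tau\le\sigma^2n/2$.

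Give each hospital an independent Poisson clock of rate one, running until time $\tau$. Each ring carries independent uniform marks $\xi,\xi'\in[0,1]$. When the clock of $g$ rings, let $p$ be the fraction of free students who have not applied to $g$, with $p=0$ if nobody is free. If $\xi'\le p$, a uniformly chosen such student applies to $g$, and her loss is $\xi$.

At any moment, all pairs of a free student and a hospital she has not tried apply at the same rate. So given who applies next, her target is uniform among the hospitals she has not tried, and her loss is a fresh uniform draw. Completing the unrevealed preferences independently at time $\tau$ therefore produces a submarket with the correct distribution, together with a partial run of the algorithm on it.

\emph{The algorithm does not stall.} Call a ring \emph{sure} if $\xi'\le1-\sigma$. Among the rings of $g$ up to time $t$, let $H_g(t)$ count those whose mark $\xi$ is at most $\eps$ plus the $q$-th smallest mark $\xi$ of a sure ring. Count all rings if fewer than $q$ are sure.

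For fixed $t\le\tau$, the $H_g(t)$ are independent. Order the rings of $g$ by $\xi$, and extend this Poisson process from $[0,1]$ to $[0,\infty)$. This shows that $H_g(t)$ is stochastically dominated by the number of trials needed for $q$ successes of probability $1-\sigma$, plus an independent Poisson variable with mean $b'$. That sum has mean $b-4\sigma$ and an exponential tail, and its law does not depend on $n$ or $\eps$.

Divide $[0,\tau]$ into $O(n)$ intervals of length at most $\sigma/2$. By Chernoff bounds, the following all hold with probability at least $1-e^{-cn}$:
\begin{itemize}
\item $\sum_gH_g(t)\le(b-3\sigma)n$ at the start of each interval;
\item each interval contains at most $\sigma n$ rings; and
\item no clock rings more than $\sigma^2n$ times.
\end{itemize}
A ring raises $\sum_gH_g$ by at most one. So on this event $\sum_gH_g(t)\le(b-2\sigma)n$ for all $t\le\tau$.

On the same event, every sure ring produces an application. Suppose this is true of all earlier sure rings. Then each $g$ holds at most $H_g$ students. Since $|W\setminus Z|\ge(b-\sigma)n$, at least $\sigma n$ students are free. At most $\sigma^2n$ of them have applied to the ringing hospital. So $p\ge1-\sigma$, as required.

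The marks $\xi$ of the sure rings form independent Poisson processes of intensity $(1-\sigma)\tau$ on $[0,1]$. Thinning and extending them gives the $\Pi_g$. Losses are at most one, so on the event above $\max B_f$ is at most the sum of the first $q$ points of $\Pi_f$. Taking expectations gives \eqref{eq:guarantee}.
\end{proof}

When $Z=\emptyset$, a stable matching is $(s_0/n)$-admissible and has $L_g=B_g$. So Lemma \ref{lem:guarantee} also gives the following familiar fact.
\begin{quote}
($**$) In stable matchings of a submarket with $Z=\emptyset$, each hospital's expected loss is $O(1/n)$, and with high probability all hires have loss below $n^{-1/2}$.
\end{quote}

\subsubsection{Temptations of Order $1/n$}

Take $s_0$ from Lemma \ref{lem:guarantee} with $\eta=1/2$. Fix $\bar s\ge s_0$ and $0<s\le\bar s$. In this subsection, ``admissible'' means $(s/n)$-admissible unless another tolerance is named. I use scaled losses $z_{gw}\equiv n\ell_{gw}$, so an empty seat has scaled loss $n$.

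Apply Lemma \ref{lem:guarantee} with $\eps=\bar s/n$, and let $R_g$ be $\bar s$ plus $n$ times the $q$-th point of $\Pi_g$. The $R_g$ are independent. Their common law has an exponential tail and does not depend on $n$ or $s$.

Let $A$ be a large constant and $d\equiv\lceil\log^2A\rceil$. I first let $n\to\infty$ and then $A\to\infty$, and write $o_A(1)$ for quantities that do not depend on $n$ and vanish in the second limit. Let $G_A$ be the graph of pairs with $z_{gw}\le A$. The \emph{ball} of a hospital consists of the vertices within distance $2d$ of it in $G_A$.

By the standard local approximation of sparse random graphs, any fixed-radius neighborhood of $f$, with its marks $(z,y)$, converges in total variation to that of the following \emph{Poisson tree}. The edges from a vertex to its children have marks forming a Poisson process on $[0,A]\times[0,1]$, independently across vertices. The intensity is $b$ at a hospital and $1$ at a student.

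Call a hospital $g$ \emph{bad} if $R_g>A$. Call a student $w$ \emph{bad} if $w\in Z$, or if $A<z_{gw}\le R_g$ for some $g$. A hospital is \emph{regular} if its ball induces a tree and every vertex of the ball has degree at most $A^2$ in $G_A$. It is \emph{clean} if it is regular and its ball has no bad vertex.

\begin{lemma}\label{lem:clean}
We have $\limsup_nP(f\text{ is not regular})=o_A(1)$. Moreover, there is a constant $C_0$, independent of $s$ and $A$, such that for each large $A$ the following hold on an event $\mathcal E$ of probability $1-O(n^{-2})$.
\begin{enumerate}
\item In every admissible assignment, each seat of each $g$ has scaled loss at most $R_g$.
\item For every $\eta>0$, any set of at most $\eta n$ hospitals hires at most $\sqrt{C_0\eta}\,n$ different students across all admissible assignments.
\item At most $o_A(1)n$ hospitals are regular but not clean.
\end{enumerate}
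\end{lemma}

\begin{proof}
In the Poisson tree, the expected size of the ball is at most $(bA)^{2d+1}=e^{O(\log^3A)}$. For large $A$, each vertex has degree above $A^2$ with probability at most $e^{-A}$. This proves the first claim. Part 1 follows from Lemma \ref{lem:guarantee} and ($*$), and is trivial when the $q$-th point of $\Pi_g$ exceeds one.

Let $N_g\equiv|\{w:z_{gw}\le R_g\}|$ and $M_g\equiv\sup_{t\ge1}|\{w:z_{gw}\le t\}|/t$. The $M_g$ are independent and identically distributed. Rounding $t$ up to an integer and using a Chernoff bound gives $P(M_g>2u)\le\sum_{i\ge1}e^{(2b-u)i}$. So each moment of $M_g$ is bounded uniformly in $n$. Also $N_g\le M_g(1+R_g)$, so $N_g^2\le M_g^4+(1+R_g)^4$.

An average of $n$ independent variables with bounded fourth moments exceeds its mean by a fixed amount with probability $O(n^{-2})$. Apply this separately to the $M_g^4$, the $(1+R_g)^4$ and the indicators of $R_g>A$. For suitable $C_0,c_0>0$, with probability $1-O(n^{-2})$,
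\[
\sum_gN_g^2\le C_0n\qquad\text{and at most $e^{-c_0A}n$ hospitals are bad.}
\]
By the Cauchy--Schwarz inequality, the sum of $N_g$ over at most $\eta n$ hospitals is at most $\sqrt{C_0\eta}\,n$. This gives part 2. Applied to the bad hospitals, it shows that at most $e^{-c_0A/3}n$ vertices are bad, for large $A$ and $n$.

If a vertex is in the ball of a regular hospital, it is joined to that hospital by a path of length at most $2d$ through vertices of degree at most $A^2$. So each vertex is in the balls of at most $A^{4d+2}$ regular hospitals. Part 3 follows because $A^{4d+2}e^{-c_0A/3}\to0$.
\end{proof}

Now root the ball of a regular hospital $f$ at $f$. A hospital at distance $2(d-t)$ from $f$ has \emph{height} $t$. At height zero, set $a_g^+\equiv A$ and $a_g^-\equiv0$. If $g$ has positive height, call a child $w$ of $g$
\begin{itemize}
\item \emph{secure} if $z_{g'w}>a^+_{g'}$ for every child $g'$ of $w$ with $g'\succ_wg$;
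\item \emph{attainable} if $z_{g'w}\ge a^-_{g'}$ for every child $g'$ of $w$ with $g'\succ_wg$.
\end{itemize}
Let $X^+_{g,i}$ be the $i$-th smallest scaled loss among the secure children of $g$, and $X^-_{g,i}$ the $i$-th smallest among its attainable children. In each case use the value $A$ if there are fewer than $i$. Set
\[
a_g^+\equiv\min\{A,X^+_{g,q}+s\},\qquad a_g^-\equiv\max\{0,X^-_{g,q}-s\}.
\]
By induction, $a^-_g\le a^+_g$, secure children are attainable, and $X^-_{g,i}\le X^+_{g,i}$.

\begin{lemma}\label{lem:squeeze}
Suppose $\mathcal E$ occurs and $f$ is clean. In every admissible assignment, the secure children of $f$ are available to $f$, and $f$ fills all its seats with attainable children. Moreover,
\[
nB_f\le\sum_{i=1}^qX^+_{f,i}\qquad\text{and}\qquad nL_f\ge\sum_{i=1}^qX^-_{f,i}.
\]
\end{lemma}

\begin{proof}
No student in the ball is bad. So each is outside $Z$ and can be assigned only to her parent or one of her children. I prove two claims by induction on height.

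First, no $g\ne f$ hires its parent at a scaled loss above $a_g^+$, and secure children of any hospital of positive height are available to it. At height zero the statement about the parent is trivial. At a positive height, a secure child of $g$ is not hired by any hospital she prefers to $g$, by the induction hypothesis. So she is available. If the parent's scaled loss exceeds $a_g^+$, then $a_g^+=X^+_{g,q}+s<A$. So $g$ has $q$ secure children, and ($*$) shows that it does not hire its parent.

Second, no $g$ of positive height hires an unattainable child $w$. Suppose it does, and let $g'\succ_wg$ be a child of $w$ with $z_{g'w}<a^-_{g'}$. Then $g'$ has positive height and $z_{g'w}<X^-_{g',q}-s$. By the induction hypothesis, each seat of $g'$ either holds an attainable child or has scaled loss above $A$. So its worst seat has scaled loss at least $X^-_{g',q}$. But $w$ is available to $g'$, which contradicts admissibility.

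Since $f$ is not bad, its $q$ seats all hold students with scaled loss at most $A$. These students are attainable children, which gives the bound on $L_f$. They are also available, which together with the first claim gives the bound on $B_f$.
\end{proof}

The next lemma bounds the gap between the two recursions.

\begin{lemma}\label{lem:gap}
In the Poisson tree, the scaled losses of the root's secure children, and those of its attainable but not secure children, form independent Poisson processes on $[0,A]$. Write their intensities as $\lambda^+$ and $\lambda^--\lambda^+$. Then $\lambda^-\le b$ and
\[
\frac q{\lambda^+}-\frac q{\lambda^-}\le\frac s{\beta-1}+o_A(1).
\]
\end{lemma}

\begin{proof}
Let $\phi(c)\equiv c/(1-e^{-c})$, with $\phi(0)=1$. The function $\phi$ is increasing and $\phi(c)-c=c/(e^c-1)$ is decreasing. So $\phi$ is Lipschitz with constant one.

Let $c_t^\pm$ be the mean of $a_g^\pm$ at height $t$. At height $t\ge1$, a child with mark $y$ is secure with probability $e^{-yc^+_{t-1}}$ and attainable with probability $e^{-yc^-_{t-1}}$. Her status is independent of her own loss and of the other children. Integrating over $y$ shows that secure and attainable children have intensities $b/\phi(c^+_{t-1})$ and $b/\phi(c^-_{t-1})$, both at most $b$. In particular, $X^\pm_{g,q}$ is distributed as $\min\{A,\Gamma_q\phi(c^\pm_{t-1})/b\}$, and $q/\lambda^\pm=\phi(c^\pm_{d-1})/\beta$.

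Define
\[
\Phi^+(c)\equiv\phi(c)/\beta+s,\qquad\Phi^-(c)\equiv\max\{0,\phi(c)/\beta-s\}.
\]
These are nondecreasing contractions of $[0,\infty)$ with modulus $1/\beta$. Their fixed points satisfy $c^-\le c^+$.

We have $c_t^+\le\Phi^+(c^+_{t-1})$ and $c_0^+=A$. Hence $c^+_{d-1}\le c^++A\beta^{-(d-1)}=c^++o_A(1)$. Similarly, $c^-_t\le\Phi^+(c^-_{t-1})$ and $c_0^-=0$ give $c_t^-\le c^+$ for all $t$. So the truncation at $A$ lowers $\E X^-_{g,q}$ by $o_A(1)$, uniformly in $t$. Jensen's inequality then gives $c^-_t\ge\Phi^-(c^-_{t-1})-o_A(1)$, and hence $c^-_{d-1}\ge c^--o_A(1)$.

Let $\chi^\pm\equiv\phi(c^\pm)/\beta$. It remains to show that $(\beta-1)(\chi^+-\chi^-)\le s$. The function
\[
\phi(c)\big(\phi(c)-c\big)=\Big(\frac{c/2}{\sinh(c/2)}\Big)^2
\]
is decreasing, so its value at $c^+$ is at most its value at $c^-$. Substituting $c^+=\chi^++s$ and $c^-\ge\chi^--s$ gives
\[
\chi^+\big((\beta-1)\chi^+-s\big)\le\chi^-\big((\beta-1)\chi^-+s\big).
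\]
That is, $(\beta-1)\big((\chi^+)^2-(\chi^-)^2\big)\le s(\chi^++\chi^-)$. Dividing by $\chi^++\chi^-$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:spread}
For every sequence $\eps_n\ge0$, $\;D_n(\eps_n)\le\kappa\eps_n+o(\eps_n+1/n)$.
\end{lemma}

\begin{proof}
Fix $s>0$ and take $\bar s=\max\{s,s_0\}$. By Lemmas \ref{lem:clean} and \ref{lem:squeeze},
\[
nD_n(s/n)\le\E\Big[\sum_{i=1}^q(X^+_{f,i}-X^-_{f,i});\,f\text{ regular}\Big]+q\,\E[R_f;\,f\text{ not clean}]+qn\,P(\mathcal E^c).
\]
The last term tends to zero. By symmetry and Lemma \ref{lem:clean}, $\limsup_nP(f\text{ not clean})=o_A(1)$. So the limit superior of the middle term is $o_A(1)$, by the Cauchy--Schwarz inequality. By Lemma \ref{lem:gap}, that of the first term is at most
\[
\sum_{i=1}^qi\Big(\frac1{\lambda^+}-\frac1{\lambda^-}\Big)\le\frac{q+1}2\cdot\frac s{\beta-1}+o_A(1).
\]
Letting $A\to\infty$ gives $\limsup_nnD_n(s/n)\le\kappa s$.

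It suffices to prove the lemma along subsequences on which $n\eps_n$ converges in $[0,\infty]$. If the limit is finite, apply the bound just proved to every larger $s$, and use monotonicity. If it is infinite, apply \eqref{eq:guarantee} for every $\eta$, and use $L_f\ge0$.
\end{proof}

Given $\eps_n$, call a hospital \emph{rigid} if it hires the same $q$ students in all $\eps_n$-admissible assignments.

\begin{lemma}\label{lem:rigid}
Suppose $n\eps_n\to0$, and let $\eta>0$. With probability $1-O(n^{-2})$, at most $\eta n$ hospitals are not rigid, and they hire at most $\eta n$ different students across all $\eps_n$-admissible assignments.
\end{lemma}

\begin{proof}
Take $\bar s=s_0$ and a small $s>0$, so that $\eps_n\le s/n$ for large $n$. Call a hospital $f$ \emph{settled} if it is regular, $X^+_{f,q}+s<A$, and exactly $q$ of its attainable children have scaled loss at most $X^+_{f,q}+s$. On $\mathcal E$, a clean and settled hospital must hire those $q$ children, by Lemma \ref{lem:squeeze} and ($*$). So it is rigid.

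In the Poisson tree, a regular root can fail to be settled in three ways.
\begin{itemize}
\item $X^+_{f,q}+s\ge A$. This has probability $o_A(1)$, because the proof of Lemma \ref{lem:gap} bounds $\lambda^+$ away from zero.
\item An attainable child who is not secure lies below $X^+_{f,q}$. This has probability at most $(\lambda^--\lambda^+)q/\lambda^+\le bs/(\beta-1)+o_A(1)$.
\item An attainable child lies in $(X^+_{f,q},X^+_{f,q}+s]$. This has probability at most $bs$.
\end{itemize}
Let $Y$ be the number of settled hospitals, and let $\eta'>0$. Choosing $s$ small and then $A$ large gives $\E Y\ge(1-\eta')n$ for large $n$.

Adding or deleting one edge of $G_A$ can change whether $f$ is settled only if, in one of the two graphs, $f$ is regular and its ball contains an endpoint of the edge. So it changes $Y$ by at most $4A^{4d+2}$. Reveal the pairs one at a time, together with their marks. Each is an edge with probability $A/n$. The martingale of conditional expectations of $Y$ therefore has bounded increments and total conditional variance $O(n)$.

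By Freedman (1975), a martingale with increments at most $I$ in absolute value and total conditional variance at most $v$ moves by $t$ or more with probability at most $2e^{-t^2/(2v+2It)}$. So $Y\ge(1-2\eta')n$ except with exponentially small probability. By part 3 of Lemma \ref{lem:clean}, with $A$ large, at most $3\eta'n$ hospitals are not rigid, with probability $1-O(n^{-2})$. By part 2 they hire at most $\sqrt{3C_0\eta'}\,n$ students. Since $C_0$ does not depend on $s$ or $A$, a small enough $\eta'$ proves the lemma.
\end{proof}

\subsubsection{Completion of the Proof}

Return to the full market, and let $\eps$ be the vector in Lemma \ref{lem:reduction}. For $j=1,\dots,k$, I construct sets $Z_j\subseteq W_j\subseteq\W^1_n$ with three properties.
\begin{enumerate}
\item[(a)] They depend only on the match qualities and within-class rankings for classes better than $j$.
\item[(b)] In every $\eps$-stable matching, those classes hire every top student outside $W_j$, and no student in $W_j\setminus Z_j$.
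\item[(c)] For some $\eta_n\to0$, with probability $1-o(1/n)$, both $|Z_j|$ and $\big||W_j|-q\rho_{j-1}n\big|$ are at most $\eta_nn$.
\end{enumerate}
Start with $W_1=\W_n^1$ and $Z_1=\emptyset$.

Given $(W_j,Z_j)$, condition on the data in (a). On the event in (c), class $j$ and $(W_j,Z_j)$ form a submarket with $\beta=\rho_{j-1}/x_j$ and $\kappa=\kappa_j$. The lemmas above hold along every sequence of sizes allowed by (c), and hence uniformly over those sizes.

By (b), every student available in the submarket is available in the full market. Passing to the submarket can only lower the loss of a seat. So each $\eps$-stable matching restricts to an $\eps_j$-admissible assignment, with $B_f$ no smaller and $L_f$ no larger. Payoffs are bounded, so the event where (c) fails contributes $o(1/n)$ to expectations. Lemmas \ref{lem:reduction} and \ref{lem:spread} give
\[
\frac{1-\delta}\delta\,\eps_j=\Delta_j\le\kappa_j\eps_j+o(\eps_j+1/n).
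\]
Since $\delta<\delta_j$, we have $(1-\delta)/\delta>\kappa_j$. Therefore $n\eps_j\to0$, and Lemma \ref{lem:rigid} applies.

Obtain $W_{j+1}$ from $W_j$ by deleting the students of the rigid hospitals. Let $Z_{j+1}$ consist of the members of $W_{j+1}$ who are in $Z_j$, or are hired by a non-rigid hospital in some $\eps_j$-admissible assignment. Properties (a) and (b) carry over. Property (c) follows from Lemma \ref{lem:rigid}, by letting $\eta$ tend to zero slowly enough.

At $j=k$ we obtain part 2 of the theorem. By Lemma \ref{lem:rigid} and symmetry, $f$ is rigid with high probability. Stable matchings and self-enforcing recommendations are all $\eps$-stable, which gives part 1.

For part 3, note that in every matching some top student is not hired by classes $1,\dots,k$, once $n$ is large. A hospital in class $k$ with an empty seat thus has temptation at least $C_1$. This exceeds $\eps_k$ for large $n$. \qed

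\subsection{Proofs of Theorems \ref{thm:punish} and \ref{thm:assign}}

\subsubsection{Punishment for Deviation}

Consider a submarket as in Section \ref{sec:sub}, with $Z=\emptyset$. Let $\gamma\equiv1/\log n$.

\begin{lemma}\label{lem:punish}
For every $\kappa'\in(0,\kappa)$ there is $\eps>0$ with the following property. For large $n$ and each hospital $f$, there is a rule $m^f$ such that:
\begin{enumerate}
\item at every profile, all seats are filled, $f$ has zero temptation, and every other hospital has temptation at most $\eps+q\gamma$;
\item $\E L_f(m^f)\ge\kappa'\eps$; and
\item $\max_{g\ne f}\E L_g(m^f)\to0$ as $n\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Constants.} For $J>0$, let $\alpha_0\equiv1$ and $\alpha_t\equiv1+\E\min\{J,\Gamma_q\alpha_{t-1}/b\}$. As $J\to\infty$, $\alpha_t\to1+\beta^{-1}+\dots+\beta^{-t}$. Since $\frac{q(q+1)}{2b}\cdot\frac\beta{\beta-1}=\kappa$, we can fix a depth $d\ge1$, and then $J$, so that
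\[
\kappa''\equiv\sum_{i=1}^q\E\min\{J,\Gamma_i\alpha_{d-1}/b\}>\kappa' .
\]
Let $M\equiv\sum_{t=0}^d(2bJ^2)^t$. Choose $\eps>0$ so small that
\begin{equation}\label{eq:small}
(J+1)\eps\le1,\qquad4bJ\sqrt\eps\le\frac1{10e^3b},\qquad\kappa''-qJM\sqrt\eps>\kappa' .
\end{equation}

\emph{Short lists.} A student's \emph{short list} consists of her top $\Lambda\equiv\lceil\log^3n\rceil$ hospitals. Let $H$ be the graph joining each student to her short list. With high probability, the neighborhood of $f$ of radius $2d+2$ in $H$ can be coupled to agree with the following tree. For each position $1,\dots,\Lambda$, each hospital has an independent Poisson$(b_n)$ number of children who rank it in that position. Each student's children are the other $\Lambda-1$ hospitals on her list. Losses on edges are independent and uniform.

To verify this, explore outward from $f$. When a hospital is explored, reveal the short lists of all undiscovered students who list it. Given the past, those students' lists are independent uniform ordered $\Lambda$-tuples of unexplored hospitals. Suppose $(\log n)^{O(1)}$ vertices have been found. Then the numbers of new children in each position are within total variation distance $(\log n)^{O(1)}/n$ of independent Poisson$(b_n)$ variables. The chance that the other entries of their lists repeat a hospital is of the same order. The tree has $(\log n)^{O(1)}$ vertices with high probability, so these errors sum to $o(1)$.

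\emph{Cutoffs.} If this neighborhood is not a tree, abort. Otherwise root it at $f$, and say that a hospital at distance $2(d-t)$ has height $t$. At height zero set $\theta_g\equiv0$. Suppose $g$ has positive height. A \emph{witness} for a child $w$ of $g$ is a child $g'$ of $w$ with
\[
g'\succ_wg\qquad\text{and}\qquad\ell_{g'w}\le\theta_{g'}+\eps .
\]
Let $X_{g,i}$ be the minimum of $J\eps$ and the $i$-th smallest loss among the children of $g$ who have no witness. It equals $J\eps$ if there are fewer than $i$ such children. Set $\theta_g\equiv X_{g,q}$.

In the tree, let $p_t$ be the mean of $\theta_g+\eps$ at height $t$. If $g$ has height $t\ge1$, each hospital that its child $w$ prefers to $g$ is a witness with probability $p_{t-1}$, independently. So the losses of the children with no witness form a Poisson process on $[0,1]$, with intensity $b_n\sum_{r<\Lambda}(1-p_{t-1})^r\le b_n/p_{t-1}$. By induction $\liminf_np_t\ge\alpha_t\eps$, and hence
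\begin{equation}\label{eq:root}
\liminf_n\sum_{i=1}^q\E X_{f,i}\ge\kappa''\eps .
\end{equation}

\emph{The rule.} Whenever the construction aborts, use the student-optimal stable matching. Break any remaining choices by fixed orders.
\begin{enumerate}
\item Declare $f$ \emph{active}, and work down the tree. For each active $g$, consider its children $w$ with $\ell_{gw}<\theta_g$. If $w$ has no witness, assign her to $g$. Otherwise assign her to the witness $g'$ with the least loss, and declare $g'$ active if $\ell_{g'w}>\eps$. Let $F_0$ consist of $f$ and all hospitals that receive a student in this step.
\item Let $V$ be the set of unassigned students $w$ with $\ell_{gw}<\theta_g$ for some active $g$. Assign the members of $V$ to distinct hospitals outside $F_0$, each on her short list and with loss at most $\gamma$. Abort if this is impossible.
\item Run deferred acceptance between the remaining seats of the active hospitals and all students not assigned in Step 1. A member of $V$ accepts only hospitals she prefers to her Step 2 hospital, and leaves that hospital if she obtains one.
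\item The inactive hospitals take turns filling their remaining seats with their favorite unassigned students. Abort if any such hire has loss above $\gamma$.
\end{enumerate}
Step 1 is well defined, because an active hospital has positive height. It gives a hospital at most its parent and $q-1$ children. All seats are eventually filled, since $|W|>qn$.

\emph{Temptations.} There is nothing to check if the construction aborts. Otherwise, an inactive hospital has at most one student from Steps 1 and 2, and her loss is at most $\eps$ for large $n$. Its total loss, and so its temptation, is at most $\eps+q\gamma$.

Let $g$ be active. A student assigned elsewhere in Step 1 is placed on her short list. If $g$ is on that list too, she is a child of $g$ and is placed with a witness. In either case she is not available to $g$.

Now take a student not assigned in Step 1 who has $\ell_{gw}<\theta_g$. She is in $V$. She is neither the parent nor a child of $g$, so $g$ is not on her short list. Thus she neither accepts $g$ in Step 3 nor is available to $g$ at the end.

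It follows that all Step 3 hires of $g$, and all available students it does not hire, have losses at least $\theta_g$. By stability in Step 3, the latter are worse than the former. They are also worse than the children $g$ receives in Step 1. So $g$ can gain only by replacing its parent, whose loss is at most $\theta_g+\eps$. Its temptation is at most $\eps$. The root has no parent, so its temptation is zero. Its hires are the children without a witness below $\theta_f$, together with students whose losses are at least $\theta_f$. Therefore
\begin{equation}\label{eq:rootloss}
L_f\ge\sum_{i=1}^qX_{f,i}\qquad\text{unless the construction aborts.}
\end{equation}

\emph{Few hospitals are active.} Suppose $g'$ becomes active through a child $w$ of $g$. Then $\ell_{gw}\le J\eps$, $g'\succ_wg$, and $\eps<\ell_{g'w}\le(J+1)\eps$. Also, every other hospital that $w$ prefers to $g$ has a loss above $\eps$ for her, since it would otherwise be a cheaper witness. These conditions involve only the edges at $w$. In the tree, the expected number of pairs $(w,g')$ that satisfy them for a given $g$ is at most
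\[
b_nJ\eps\sum_{r\ge1}rJ\eps(1-\eps)^{r-1}=b_nJ^2 .
\]
So the expected number of active hospitals is at most $M$. By Markov's inequality it exceeds $\eps^{-1/2}$ with probability at most $M\sqrt\eps$.

With high probability, every hospital has at most $4bJ\eps n$ students with loss at most $J\eps$. By \eqref{eq:small}, we then have $|V|\le n/(10e^3b)$, except with probability $M\sqrt\eps+o(1)$.

\emph{Step 2 succeeds when $V$ is this small.} Since $\Lambda\gamma\ge\log^2n$, with high probability every student has at least four hospitals on her short list with loss at most $\gamma$. Call the first four her \emph{options}. Given that they exist, the option sets are independent and uniform. The probability that some $u\le n/(10e^3b)$ students have fewer than $2u$ options in total is at most
\[
\sum_u\binom{|W|}u\binom n{2u}\Big(\frac{2u}n\Big)^{4u}\le\sum_u\Big(\frac{4e^3b_nu}n\Big)^u=o(1).
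\]
The last equality holds because each term tends to zero and is at most $2^{-u}$.

The set $F_0$ and the students assigned in Step 1 form a connected part of the tree, within distance $2d$ of $f$. A member of $V$ with two options in $F_0$ would close a cycle. So any $u$ members of $V$ have at least $u$ options outside $F_0$. Hall's theorem gives the assignment in Step 2.

\emph{Step 4 succeeds with high probability.} Steps 1--3 use only the students' rankings, the losses on edges of $H$, and the losses of active hospitals. The first two determine which hospitals are active. Given all these data, the other losses are still independent and uniform.

With high probability each hospital is on at most $2b\Lambda$ short lists. An inactive hospital then chooses among at least $|W|-qn-2b\Lambda$ unassigned students whose losses to it have not been examined. The probability that fewer than $q$ of these are at most $\gamma$ is at most $e^{-c\gamma n}$, for some $c>0$. A union bound over hospitals proves the claim.

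\emph{Payoffs.} The construction aborts with probability at most $M\sqrt\eps+o(1)$. Since $\sum_iX_{f,i}\le qJ\eps$, part 2 follows from \eqref{eq:small}, \eqref{eq:root} and \eqref{eq:rootloss}.

For part 3, fix $g\ne f$. Profiles at which the construction aborts contribute $O(1/n)$ to its expected loss, by ($**$). The neighborhood of $f$ has $(\log n)^{O(1)}$ vertices with high probability, so by symmetry it contains $g$ with probability $o(1)$. In all other cases $g\notin F_0$ and $L_g\le q\gamma$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:punish}}

Return to the full market, with $\gamma=1/\log n$. I use the following fact.
\begin{quote}
($*{*}*$) Let $S$ be a set of $q|\F^k_n|$ top students, chosen independently of the match qualities of class $k$. With high probability, class $k$ can hire exactly $S$ with all losses in $[\gamma,2\gamma]$.
\end{quote}
To see this, split $S$ into $q$ equal groups and match each group to the class. This is possible by the theorem of Erd\H{o}s and R\'enyi (1964): a bipartite graph with $\nu$ vertices on each side, whose edges are present independently with probability at least $2\log\nu/\nu$, has a perfect matching with high probability.

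\paragraph{Punishments.} Since $\delta>\delta_j$, we can choose $\kappa'$ with $(1-\delta)/\delta<\kappa'<\kappa_j$. For each $f\in\G_n$, define a rule $m^f$ as follows. Classes better than $j$ are matched as in $m^*$. They fill their seats with top students and leave a set $P_n$ of top students, independent of the data of the other classes. Class $j$ and $P_n$ form a submarket with $\kappa=\kappa_j$.
\begin{itemize}
\item If $f\in\F^j_n$, match this submarket by the rule in Lemma \ref{lem:punish}. Let $\eps$ be the constant from that lemma.
\item If $f$ is in a worse class, let $S$ consist of its $q|\F_n^j|$ favorite students in $P_n$. Class $j$ hires $S$ as in ($*{*}*$). If that is impossible, use $m^*$ for the whole market.
\end{itemize}
The classes worse than $j$ are then matched in order, by deferred acceptance with the remaining students.

Hospitals outside class $j$ have zero temptation, because each of their classes is stably matched with the students left by better classes. Class $j$ fills its seats with top students, so its temptations equal those in the submarket. In all cases $f$ has zero temptation, and temptations in class $j$ are at most $\eps+o(1)$.

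If $f\in\F_n^j$, then $\E L_f(m^f)\ge\kappa'\eps$. Otherwise, with high probability, each loss of $f$ exceeds the $q|\F_n^j|$-th smallest of $|P_n|$ uniform variables. This order statistic converges in probability to $x_j/\rho_{j-1}>0$. So there is $\pi>0$ with $\E L_f(m^f)\ge\pi$ for all $f\in\G_n$ and all large $n$.

Next, $\E L_g(m^f)=o(1)$, uniformly over distinct $f,g\in\G_n$. For $g$ in class $j$, this follows from Lemma \ref{lem:punish} or from ($*{*}*$). For $g$ in a worse class that does not contain $f$, it follows from ($**$), since the class faces a pool that is independent of its own data. If that class contains $f$, the pool depends on $S$. But given $S$, the ranking of $P_n\setminus S$ by $f$ is uniform. Deferred acceptance uses only rankings, so ($**$) applies to $g\ne f$ in this case too.

\paragraph{The Process.} Let $\bar\eps\equiv\delta\pi$, and let $m^0$ be as in part 2. The process has a state $0$, in which it follows $m^0$, and a state $f$ for each $f\in\G_n$, in which it follows $m^f$. After a deviation by $g\in\G_n$, it moves to state $g$. After any other outcome, the state is unchanged. It suffices to check one-shot deviations.

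A hospital outside $\G_n$ has zero temptation and cannot change the state. The same is true of $f$ in state $f$.

Consider $g\in\G_n\setminus\{f\}$ in state $f$. If $g$ is not in class $j$, it has zero temptation, and deviating raises its expected future loss from $o(1)$ to at least $\pi$. If $g$ is in class $j$, it does not deviate provided that
\[
(1-\delta)\big(\eps+o(1)\big)\le\delta\big(\kappa'\eps-o(1)\big).
\]
This holds for large $n$, by the choice of $\kappa'$.

In state $0$, a deviation by $g\in\G_n$ gains at most $(1-\delta)\bar\eps$. It costs at least $\delta(\pi-\bar\eps)=(1-\delta)\bar\eps$.

So the process is self-enforcing from every initial state. Starting in state $0$ proves part 2. Starting in state $f$ proves part 1, since $\E L_f(m^*)=o(1)$ by ($**$) and $\pi>\bar\eps$. \qed

\subsubsection{Proof of Theorem \ref{thm:assign}}

Define $m^0$ as follows. Match the classes better than $j$ as in $m^*$. For $j\le k\le\Kb$, let class $k$ hire $S^k$ with all losses in $[\gamma,2\gamma]$. Match the remaining classes in order by deferred acceptance. If some $S^k$ cannot be hired in this way, use $m^*$ instead. By ($*{*}*$), this happens with probability $o(1)$.

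Hospitals in $\G_n$ have temptation at most $2q\gamma$ at every profile, and expected loss $o(1)$. All other hospitals have zero temptation. So part 2 of Theorem \ref{thm:punish} applies for large $n$, which gives the first two conclusions. By ($**$), with high probability every hire of every hospital in $\G_n$ under $m^*$ has loss below $\gamma$. This gives the third. \qed

\end{document}
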